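# A capacity criterion for selecting subobject constraints in BDDC

Claude

*Autonomous unpublished manuscript*

**Abstract.** BDDC with subobjects imposes constraints on some of the vertices, subedges and subfaces of a subpartition of size $L$. We determine its condition number, up to absolute constants, for every selection of subobjects for which it is defined. The setting is the three-dimensional Poisson problem on a uniform hexahedral mesh of size $h$, with cubic subdomains of size $H$ and a uniform cubic subpartition. The selection enters only through capacities of the set of constrained nodes. As a consequence, vertex constraints alone give a condition number of order $(1+\log(L/h))^2$ whenever $L\le\sqrt{hH}$. Sharp estimates for sparse regular selections and for sufficiently dense random selections also follow.

*Keywords:* BDDC, primal constraints, subobjects, capacity, lower bounds

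*MSC:* 65N55, 65F08, 31C20

## 1. Introduction

With suitable primal constraints, the BDDC method [6] and the FETI-DP method satisfy $\kappa\le C(1+\log(H/h))^2$, where $H$ and $h$ are the sizes of the subdomains and of the mesh [8, 12, 18]. Badia, Martín and Nguyen [2] cut the interface into subobjects of size $L$ and obtained
$$\kappa\le C\big(1+\log(L/h)\big)^2 .\tag{1}$$
The price of their method, BDDC-SO, is a larger coarse problem, so one would like to leave most subobjects unconstrained. In one of their experiments, dropping the edge constraints and half of the face constraints hardly changes the iteration count.

The available theory gives a sufficient condition for (1): neighboring subsubdomains should be joined by acceptable paths [7, 8]. It says much less about sparse selections. For vertex constraints alone in three dimensions, the standard estimate [8, 18], applied to the subpartition, has an additional factor $L/h$.

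In this work we ask what the condition number is for an *arbitrary* selection. For the Poisson problem on uniform cubic partitions in three dimensions, we prove
$$\kappa\simeq R\,(R+\Lambda).$$
Here $R$ measures the worst shortage of capacity of the constrained nodes next to a subdomain edge. The number $\Lambda$ measures how well these nodes tie whole subdomains together. This gives a necessary and sufficient condition for (1).

With all vertices of the subpartition and no averages, the formula becomes
$$\kappa\simeq\Big(1+\log\frac Lh\Big)\Big(1+\log\frac Lh+\frac{L^2}{hH}\Big).$$
Thus the factor $L/h$ is absent as long as $L\le\sqrt{hH}$. In contrast, no selection confined to the subdomain edges improves on the order $(1+\log(H/h))^2$, however small $L$ is.

Lower bounds for the classical coarse spaces are known for BDDC in two dimensions [4], and for related methods in three [3]. Adaptive BDDC [14] assesses a given set of constraints by solving local eigenproblems. Šístek et al. [17] observed numerically that adding randomly chosen corners first lowers the condition number sharply and then only slowly. Section 5 proves estimates of this shape for our model problem.

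Our tools come from potential theory. The number $R$ is a logarithmic analogue of the interior capacitary radius of Maz'ya and Shubin [15], and Lemma 4 extends Maz'ya's capacitary Poincaré inequality to average constraints. Capacity density conditions for Hardy inequalities go back to Ancona [1] and Lewis [10]. The length $L^2/h$ is the screening length familiar from perforated domains [5].

## 2. Model problem and BDDC with selected subobjects

Let $\Omega\subset\mathbb R^3$ be a box, partitioned into cubic subdomains $\Omega_i$ of side $H$, at least three in each direction. Each subdomain is divided into cubic subsubdomains, or *tiles*, of side $L$. These are divided into cubic elements of side $h\le H/2$. Let $U\subset H_0^1(\Omega)$ be the trilinear finite element space, and let $a(u,v)=\int_\Omega\nabla u\cdot\nabla v$.

A *face* is a closed square shared by two subdomains, and an *edge* is a closed segment shared by four. The union of the edges is the *wire basket*. A subdomain is *floating* if it does not touch $\partial\Omega$.

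Let $W$ be the product of the subdomain finite element spaces, with zero values on $\partial\Omega$. We extend $a$ to $W$ subdomain by subdomain. Let $U_I\subset U$ consist of the functions vanishing on the interface, and let $P:W\to U_I$ be the $a$-orthogonal projection. The operator $E:W\to U$ takes the arithmetic mean of the subdomain values at each node. For uniform tiles this is the weighting of [2]. We set $Q=(I-P)E$. Then $Qw$ has the least energy among functions with the interface values of $Ew$.

A *subobject* is the set of nodes of a vertex, an open edge or an open face of a tile, lying in the interface and not in $\partial\Omega$. For $L=h$ there are only vertices. Fix any selection of subobjects and let $K$ be their union. The space $\widetilde W\subset W$ consists of the functions whose nodal mean over each selected subobject is the same in all subdomains sharing it.

Suppose $a$ is positive definite on $\widetilde W$. The BDDC-SO preconditioner [2, 13] maps a residual $r$ to $u_I+Qw$, where $u_I\in U_I$ and $w\in\widetilde W$ solve
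$$a(u_I,v)=\langle r,v\rangle\quad\forall v\in U_I,\qquad a(w,z)=\langle r,Qz\rangle\quad\forall z\in\widetilde W .$$
The preconditioned operator is the identity on $U_I\ne\{0\}$. On $(I-P)U$ it equals $QQ^*$, where $Q^*$ is the $a$-adjoint of $Q|_{\widetilde W}$. Since $Q$ is a projection onto $(I-P)U$, the smallest eigenvalue is $1$, and
$$\kappa=\max_{0\ne w\in\widetilde W}\frac{\|Qw\|_a^2}{\|w\|_a^2}.\tag{2}$$

The symbols $\lesssim$, $\gtrsim$ and $\simeq$ denote inequalities up to absolute constants.

## 3. The capacity of a selection

For $A\subset h\mathbb Z^3$, write $\|f\|_A^2=\sum_{x\in A}f(x)^2$. Let $D_A(f)$ be the sum of $(f(x)-f(y))^2$ over nearest-neighbor pairs in $A$, and let $D(f)$ be this sum over the whole lattice. The *capacity* of a finite set $A$ is
$$\operatorname{cap}A=h\inf\{D(\phi):\ \phi\text{ finitely supported},\ \phi=1\text{ on }A\}.$$

By a *segment* we mean a part $\sigma$ of an edge whose endpoints are distinct tile vertices. In each of the four faces containing the edge, $\sigma$ is one side of a closed square. Intersect $K$ with these four squares, and let $c(\sigma)$ be the **second smallest** of the four capacities, counted with multiplicity. One weak face does no harm, because it can be bypassed through the other three. With $|\sigma|/0=\infty$, define
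$$R=\max\Big\{1+\log\frac Lh,\ \ \max_\sigma\,\min\Big\{1+\log\frac{|\sigma|}h,\ \frac{|\sigma|}{c(\sigma)}\Big\}\Big\}.\tag{3}$$

Next, consider vectors $\xi=(\xi_i)$ that vanish on the non-floating subdomains. Write $[\xi]_F=\xi_i-\xi_j$ for the jump across a face $F$. Let $\Lambda$ be the best constant in
$$H\sum_F[\xi]_F^2\le\Lambda\,\mathcal D(\xi),\qquad \mathcal D(\xi)=\sum_F\operatorname{cap}(K\cap F)\,[\xi]_F^2 .\tag{4}$$
Such vectors are exactly the functions of zero energy in $W$, and they lie in $\widetilde W$ exactly when $\mathcal D(\xi)=0$. Hence the preconditioner is defined if and only if $\Lambda<\infty$.

**In all proofs we scale so that $h=1$**, and we write $T=1+\log H$. Then $1\le R\le T$. The energy of a finite element function on $\Omega_i$ is equivalent to $D_{\overline\Omega_i}$.

We use the following standard facts; see [9, 11] for the potential theory.

- On a lattice cube, square or L-shaped region whose dimensions are all $\simeq r$, we have $\|f-\bar f\|^2\lesssim r^2D(f)$, where $\bar f$ is the mean. The mean can be omitted if $f$ vanishes on a side of the cube.
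- If $\phi$ is finitely supported and $B$ is a cube of side $r$, then $\|\phi\|_B^2\lesssim r^2D(\phi)$.
- Capacity is monotone and subadditive. Every finite set $A$ has a finitely supported *potential* $\phi$ with $0\le\phi\le1$, $\phi=1$ on $A$, and $D(\phi)\le2\operatorname{cap}A$.
- The Green function is positive definite and satisfies $G(x,y)\simeq(1+|x-y|)^{-1}$. Put $\mathcal G(\mu)=\sum G(x,y)\mu(x)\mu(y)$. Then $(\sum\phi\mu)^2\le\mathcal G(\mu)D(\phi)$ for finitely supported $\phi$, and $1/\operatorname{cap}A$ is the minimum of $\mathcal G(\mu)$ over probability measures on $A$. If such a measure satisfies $G\mu\ge b$ on $A$, then $\operatorname{cap}A\le1/b$.

Apply the last fact to uniform measures. A set in a cube of side $r$ has capacity $\lesssim r$. A line segment of length $r$ has capacity $\lesssim r/(1+\log r)$. A flat $s\times r$ rectangle with $1\le s\le r/4$ has capacity $\lesssim r/\log(r/s)$. For the uniform probability measure $u_o$ on a subobject $o$, we have $Gu_o\simeq1/\gamma$ on $o$, where
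$$\gamma=h,\qquad \gamma=\frac{L}{1+\log(L/h)},\qquad \gamma=L$$
for vertices, subedges and subfaces, respectively. Therefore
$$\operatorname{cap}o\simeq\gamma\simeq1/\mathcal G(u_o).\tag{5}$$

## 4. Convergence analysis

The main result is as follows.

**Theorem 1.** *In the setting of Section 2, every selection with $\Lambda<\infty$ satisfies*
$$\kappa\simeq R\,(R+\Lambda).$$
*If $R<1+\log(H/h)$, then $\Lambda\lesssim R$ and $\kappa\simeq R^2$.*

In particular, (1) holds uniformly for a family of selections if and only if $R+\Lambda\lesssim1+\log(L/h)$ uniformly.

### 4.1. Three lemmas

Fix an edge $e$. Reflections in its faces fold the four adjacent subdomains onto $\mathcal C=\{0,\dots,H\}^3$, with $e=\{x_1=x_2=0\}$. For $w\in W$, let $w^1,\dots,w^4$ be the folded functions in cyclic order, and put $d^\nu=w^\nu-w^{\nu+1}$, with indices modulo 4. Define
$$\rho(x)=\max(x_1,x_2),\qquad J(f)=\sum_{x\in\mathcal C}\frac{f(x)^2}{(1+\rho(x))^2},\qquad J_e(w)=\sum_{\nu=1}^4J(d^\nu).$$

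**Lemma 2.** *Let $w\in W$.*

*(a) We have $\|Qw\|_a^2\lesssim\|w\|_a^2+\sum_eJ_e(w)$.*

*(b) Suppose that, for some edge, each $w^\nu$ is symmetric in $x_1$ and $x_2$. Then the energy of $Qw$ on the first of the four subdomains is*
$$\gtrsim\sum_{0<t,z<H}\frac{(w^2-w^4)(t,0,z)^2}{t}.$$

*Proof.* (a) For a face $F$ of $\Omega_i$, let $d_F$ be $w_i$ minus the mirror image of its neighbor across $F$. Let $p$ be the distance to $F$. Let $q$ be the distance to the union of the opposite side of $\Omega_i$ and the other faces of $\Omega_i$. Put $\theta_F=q/(p+q)$, with $\theta_F=0$ where $p=q=0$.

The differences of $\theta_F$ between neighboring nodes are $\lesssim1/(1+p+q)$. Also, $p+q$ is at least the minimum of $\rho$ over the edges of $F$. Hence
$$D_{\overline\Omega_i}(\theta_Fd_F)\lesssim D_{\overline\Omega_i}(d_F)+\sum_{e\subset F}J_e(w).$$

The function $w_i-\frac12\sum_F\theta_Fd_F$ vanishes on $\partial\Omega$ and agrees with $Ew$ at the interface nodes off the wire basket. At a wire basket node $x$ it equals $w_i(x)$, and we change this value to $Ew(x)$. The change is bounded by the sum of the absolute jumps at $x$ across the faces through $x$. The square of each such jump is a term of some $J_e(w)$. The claim now follows from the minimality of $Qw$.

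(b) The values of $Qw$ at $(t,0,z)$ and $(0,t,z)$ differ by $\pm\frac12(w^2-w^4)(t,0,z)$. The paths $\{\rho=t,\ x_3=z\}$ joining these points have length $2t$ and are disjoint. Apply the Cauchy–Schwarz inequality on each path. ∎

Choose integers $1=r_0<r_1<\dots<r_n=H$ with $2\le r_k/r_{k-1}\le4$, such that one of them, $r_{k_L}$, equals $L$ and the later ones are multiples of $L$. Then $k+1\simeq1+\log r_k$.

In the $(x_1,x_2)$-plane, let $S_0=\{\rho\le1\}$ and $S_k=\{r_{k-1}<\rho\le r_k\}$. Write $m_k(f)$ for the mean of $f^2$ over $S_k$. Since $S_k$ has $\simeq r_k^2$ nodes,
$$J(f)\simeq\sum_{k=0}^n\sum_{z=0}^Hm_k\big(f(\cdot,z)\big).\tag{6}$$

**Lemma 3.** *Let $f$ be a function on $\{0,\dots,H\}^2$ and let $j\le k$. Then $m_j(f)$ and, for $j\ge1$, also $\sum_{r_{j-1}<t\le r_j}f(t,0)^2/t$ are*
$$\lesssim m_k(f)+(1+k-j)\,D_{\{\rho\le r_k\}}(f).$$

*Proof.* The Poincaré inequality on $S_{l-1}\cup S_l$ gives
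$$\big|m_l(f)^{1/2}-m_{l-1}(f)^{1/2}\big|\lesssim D_{S_{l-1}\cup S_l}(f)^{1/2}.$$
Summing over $j<l\le k$ and using Cauchy–Schwarz bounds $m_j(f)$. For the second quantity, use
$$f(t,0)^2\lesssim t^{-1}\|f\|^2_{\{\rho=t\}}+t\,D_{\{\rho=t\}}(f),$$
divide by $t$, and sum. ∎

Taking $k=n$ and using (6), we obtain
$$J(f)\lesssim T^2D_{\mathcal C}(f)+TH^{-2}\|f\|_{\mathcal C}^2.\tag{7}$$

**Lemma 4.** *Let $B$ be a lattice cube of side $r$, and let $A\subset B$ be a union of subobjects. If $f$ has mean zero on each of them, then*
$$\operatorname{cap}(A)\,\|f\|_B^2\lesssim r^3D_B(f).$$

*Proof.* We may assume $A\neq\emptyset$. Let $\mu$ be a probability measure on $A$ with $\mathcal G(\mu)=1/\operatorname{cap}A$, and put $\tilde\mu=\sum_o\mu(o)u_o$. We first show $\mathcal G(\tilde\mu)\lesssim\mathcal G(\mu)$.

If $o$ and $o'$ are at distance at least $L$, then $G$ varies by a bounded factor on $o\times o'$. Such pairs contribute $\lesssim\mathcal G(\mu)$. Each $o$ belongs to boundedly many other pairs. By Cauchy–Schwarz and (5), those contribute
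$$\lesssim\sum_o\mu(o)^2\mathcal G(u_o)\lesssim\sum_o\frac{\mu(o)^2}{\operatorname{cap}o}\le\sum_o\mathcal G(\mu|_o)\le\mathcal G(\mu).$$

By reflection, cutoff and the Poincaré inequality, $f-\bar f$ extends from $B$ to a finitely supported $g$ with $D(g)\lesssim D_B(f)$. Since $\sum f\tilde\mu=0$,
$$\bar f^{\,2}=\Big(\sum g\tilde\mu\Big)^2\lesssim D_B(f)/\operatorname{cap}A.$$
Finally, $\|f\|_B^2\lesssim r^3\bar f^{\,2}+r^2D_B(f)$ and $\operatorname{cap}A\lesssim r$. ∎

### 4.2. Proof of Theorem 1

**Step 1: the upper bound.** Let $w\in\widetilde W$. By (2) and Lemma 2(a), it suffices to prove
$$\sum_eJ_e(w)\lesssim R(R+\Lambda)\|w\|_a^2.$$
Put $\ell=\lceil C_1R\rceil$, with an absolute constant $C_1\ge2$ fixed below. Put $k_0=k_L+\ell$, so that $k_0\lesssim R$.

*Case $k_0\le n$.* Fix an edge $e$ and set
$$M_k=\sum_\nu\sum_z m_k\big(d^\nu(\cdot,z)\big),\qquad D_e=\sum_\nu D_{\mathcal C}(w^\nu).$$
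Let $k\ge k_0$, $r=r_k$ and $s=r_{k-\ell}$. Let $\sigma\subset e$ be a segment of length $r$.

Since $1+\log r>R$, definition (3) gives $c(\sigma)\ge r/R$. So three of the four squares on $\sigma$ meet $K$ in a set of capacity at least $r/R$. The part of a square where $\rho\le s$ has capacity $\lesssim r/\ell$. We fix $C_1$ so large that this capacity is at most $r/(2R)$. In each of the three squares, the part of $K$ where $\rho>s$ then has capacity at least $r/(2R)$. It is a union of selected subobjects, because $s$ is a multiple of $L$.

On the cube $B=\{\rho\le r,\ x_3\in\sigma\}$, consider
$$\pi(x)=x+2\,(s-\rho(x))_+\,(1,1,0).$$
This map fixes $\{\rho\ge s\}$ and sends $\{\rho\le s\}$ injectively into $\{s\le\rho\le2s\}$. The images of neighboring nodes are joined by a path of length at most 5 in $B\cap\{\rho\ge s\}$, passing through their coordinatewise maximum. Therefore
$$D_B(f\circ\pi)\lesssim D_{B\cap\{\rho\ge s\}}(f).$$

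For each of the three corresponding indices $\nu$, Lemma 4 applied to $d^\nu\circ\pi$ gives
$$\sum_{z\in\sigma}m_k\big(d^\nu(\cdot,z)\big)\lesssim R\,D_{B\cap\{\rho\ge s\}}(d^\nu).$$
The fourth index is controlled by the identity $\sum_\nu d^\nu=0$. Covering $e$ by such segments with bounded overlap yields
$$M_k\lesssim R\sum_\nu D_{\{r_{k-\ell}\le\rho\le r_k\}}(d^\nu),\qquad k\ge k_0 .$$

Each pair of neighbors occurs on the right for at most $\ell+1$ values of $k$. Hence $\sum_{k\ge k_0}M_k\lesssim R^2D_e$. For $j<k_0$, Lemma 3 gives
$$M_j\lesssim M_{k_0}+k_0D_e\lesssim RD_e .$$
By (6), $J_e(w)\lesssim R^2D_e$, and we sum over $e$.

*Case $k_0>n$.* Now $T\lesssim R$. Let $\xi_i$ be the mean of $w_i$ if $\Omega_i$ is floating, and $0$ otherwise. Let $F$ be the face between $\Omega_i$ and $\Omega_j$, and let $D_F$ be the energy of $w$ on these two subdomains. The Poincaré inequality gives
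$$\|d_F-[\xi]_F\|^2_{\overline\Omega_i}\lesssim H^2D_F .$$
Together with Lemma 4 and $\operatorname{cap}(K\cap F)\lesssim H$, this implies $\operatorname{cap}(K\cap F)[\xi]_F^2\lesssim D_F$. Thus $\mathcal D(\xi)\lesssim\|w\|_a^2$, and (4) gives
$$H^{-2}\sum_F\|d_F\|^2\lesssim\|w\|_a^2+H\sum_F[\xi]_F^2\lesssim(1+\Lambda)\|w\|_a^2 .$$
By (7), $\sum_eJ_e(w)\lesssim(T^2+T\Lambda)\|w\|_a^2$, as required.

**Step 2: $\kappa\gtrsim R^2$.** Since $\kappa\ge1$, we may assume that $R$ is large. Let $\sigma=[z_0,z_0+r]$ be a segment, and let $k$ be the largest index with $r_k\le r$. For an integer $\ell$ with $8\le\ell\le k$, define
$$\chi(r_j)=\ell^{-1}\big(\min\{j-k+\ell,\ k-j\}\big)_+ .$$
Extend $\chi$ linearly between consecutive radii, and by zero outside $[r_{k-\ell},r_k]$. Let $\zeta(z)=\sin(2\pi(z-z_0)/r)$ on $\sigma$, and $\zeta=0$ elsewhere.

Let $\phi$ be finitely supported and symmetric in $x_1,x_2$, with $0\le\phi\le1$ and $D(\phi)\le\varepsilon_0r/\ell$. The absolute constant $\varepsilon_0$ is fixed below. Set
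$$v(x)=\chi(\rho(x))\,\zeta(x_3)\,(1-\phi(x)).$$

For $k-\ell<j\le k$, the slope of $\chi$ on $[r_{j-1},r_j]$ is $\lesssim1/(\ell r_j)$ in absolute value, and $\chi\le(k-j+1)/\ell$ there. Hence
$$D_{\mathcal C}(v)\lesssim\frac r\ell+\frac1r\sum_{j\le k}r_j^2\,\frac{(k-j+1)^2}{\ell^2}+D(\phi)\lesssim\frac r\ell .\tag{8}$$

We have $\chi\ge1/8$ on $[r_{j-1},r_j]$ for at least $\ell/2$ indices $j$. Also $\sum_{z\in\sigma}m_k(\phi(\cdot,z))\lesssim D(\phi)$. For each of these indices, Lemma 3 and the inequality $\zeta^2(1-\phi)^2\ge\zeta^2/2-\phi^2$ give
$$\sum_{r_{j-1}<t\le r_j}\ \sum_{z\in\sigma}\frac{\zeta(z)^2(1-\phi(t,0,z))^2}{t}\ge\frac r8-C\ell D(\phi).$$
We fix $\varepsilon_0$ so that the right side is at least $r/16$. Then
$$\sum_{0<t,z<H}v(t,0,z)^2/t\gtrsim r\ell.\tag{9}$$

Let $w$ equal $v$, after folding, on one or two consecutive subdomains around $\sigma$, and let $w=0$ on all other subdomains. We can number the four subdomains so that $w^2-w^4=\pm v$. If $w\in\widetilde W$, then (2), (8), (9) and Lemma 2(b) give $\kappa\gtrsim\ell^2$. It remains to arrange $w\in\widetilde W$ with $\ell\simeq R$.

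*If $R=1+\log L$,* take $r=L$, $\ell=k$ and $\phi=0$, and use one subdomain. On the interface, $w$ is supported in two subfaces. It has mean zero on both, because $\zeta$ is odd about the midpoint of $\sigma$. Thus $w\in\widetilde W$.

*Otherwise,* some segment satisfies $R\le1+\log r$ and $c(\sigma)\le r/R$. Two of its squares meet $K$ in sets of capacity at most $r/R$. Fold these two sets and add their images under $x_1\leftrightarrow x_2$. Let $\phi$ be a potential of the union, averaged with its mirror image. Then $D(\phi)\le8r/R$, so $\ell=\lfloor\varepsilon R\rfloor$ is admissible for a small absolute $\varepsilon$.

The two corresponding faces split the cycle of four subdomains into two arcs. Put $v$ on a shortest arc. Then $w$ jumps only inside the two chosen squares, and it vanishes at the nodes of $K$ there. Again $w\in\widetilde W$.

**Step 3: the case $R<T$.** Take $\sigma=e$ in (3). It follows that three of the four faces around every edge satisfy $\operatorname{cap}(K\cap F)\ge H/R$. The jump of $\xi$ across the fourth face is, up to signs, the sum of the other three jumps. Every face contains an edge, so $\Lambda\lesssim R$. Steps 1 and 2 then give the theorem in this case.

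**Step 4: the case $R=T$.** We must show $\kappa\gtrsim T\Lambda$. By Step 2 we may assume $\Lambda\ge C_2T$, for a large absolute constant $C_2$.

Call two subdomains *diagonal* if their closures meet in exactly an edge. For $\xi$ as in (4), put
$$N(\xi)=H\sum_{i,j\text{ diagonal}}(\xi_i-\xi_j)^2,\qquad\Lambda'=\max_{\xi\ne0}N(\xi)/\mathcal D(\xi).$$
We claim that $\Lambda\lesssim\Lambda'$. Testing with the indicator of a floating subdomain $\Omega_i$ gives $H\le\Lambda'\sum_{F\subset\partial\Omega_i}\operatorname{cap}(K\cap F)$. So, for any $\xi$, the number $b_i=\min_{F\subset\partial\Omega_i}|[\xi]_F|$ satisfies
$$Hb_i^2\le\Lambda'\sum_{F\subset\partial\Omega_i}\operatorname{cap}(K\cap F)[\xi]_F^2 .$$
Any two face neighbors of $\Omega_i$ are joined by at most two diagonal steps. Each jump across a face of $\Omega_i$ is therefore bounded by $b_i$ plus two nearby diagonal differences. Only faces of floating subdomains carry jumps, so
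$$H\sum_F[\xi]_F^2\lesssim H\sum_{i\text{ floating}}b_i^2+N(\xi)\lesssim\Lambda'\mathcal D(\xi).$$
This proves the claim. We may thus fix $\xi$ with $\mathcal D(\xi)=1$ and $N(\xi)\gtrsim\Lambda$.

We now correct $\xi$ to a function in $\widetilde W$. If $[\xi]_F\ne0$, let $\phi_F$ be a potential of $K\cap F$ multiplied by $(1-\operatorname{dist}(x,F)/H)_+$. Otherwise let $\phi_F=0$. These functions vanish on $\partial\Omega$, their supports have bounded overlap, and
$$D(\phi_F)+H^{-2}\|\phi_F\|^2\lesssim\operatorname{cap}(K\cap F).$$

Consider the graph whose vertices are the subdomains and whose links are the faces. For each node $x$, give the link $F$ the length $|[\xi]_F|(1-\phi_F(x))$, and let $\operatorname{dist}_x$ be the resulting path distance. Following McShane's extension formula [16], define
$$w_i(x)=\min_j\big(\xi_j+\operatorname{dist}_x(i,j)\big).$$
If $x\in K\cap F$, the link $F$ has length zero. Hence $w$ is continuous at every node of $K$.

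With the lengths $|[\xi]_F|$, the same formula returns $\xi_i$. Changing the lengths changes any distance by at most the sum of the absolute changes. Thus $\psi=w-\xi$ satisfies
$$|\psi_i(x)|\le\sum_F|[\xi]_F|\,\phi_F(x),\qquad|\psi_i(x)-\psi_i(y)|\le\sum_F|[\xi]_F|\,|\phi_F(x)-\phi_F(y)|.$$
It follows that $w$ vanishes on $\partial\Omega$, that $w\in\widetilde W$, and that
$$\|w\|_a^2=\|\psi\|_a^2\lesssim1,\qquad H^{-2}\sum_i\|\psi_i\|^2_{\overline\Omega_i}\lesssim1 .$$

Lemma 2(a) and (7) give $\|Q\psi\|_a^2\lesssim T^2$. Lemma 2(b), summed over the edges and their numberings, gives $\|Q\xi\|_a^2\gtrsim TN(\xi)\gtrsim T\Lambda$. For $C_2$ large, the triangle inequality yields $\|Qw\|_a^2\gtrsim T\Lambda$. By (2), the proof is complete. ∎

**Remark 5.** The proof uses the local energies only through their equivalence with $D_{\overline\Omega_i}$. With the same weights, the theorem therefore holds for a diffusion coefficient bounded above and below, with constants depending on the bounds. We make no claim that is uniform in the contrast.

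## 5. Sparse selections

Throughout this section we keep the setting of Section 2. The number $\gamma$ is the one in (5).

### 5.1. Regularly spaced constraints

Let $\delta\le H$ be a multiple of $L$. A *cell* is a closed $\delta\times\delta$ square in a face whose corners are tile vertices.

**Corollary 6.** *Suppose all selected subobjects are of one type, and every cell contains at least one and at most four of them. Then*
$$\kappa\simeq\lambda\Big(\lambda+\frac{\delta^2}{\gamma H}\Big),\qquad\lambda=1+\log\frac\delta h .$$
*The upper bound needs only that every cell contains at least one.*

*Proof.* Consider a square of side $r\ge\delta$ that is either a face or a square on a segment. It contains a grid of $q^2$ non-overlapping cells, where $q=\lfloor r/\delta\rfloor$. Choose a selected subobject $o$ in each cell, and average the measures $u_o$.

Pairs of equal or touching cells contribute $\lesssim1/(q^2\gamma)$ to $\mathcal G$, by (5) and Cauchy–Schwarz. The other pairs contribute $\lesssim q^{-2}\sum_{j\le q}j/(j\delta)\lesssim1/r$. Therefore
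$$\frac{r}{\operatorname{cap}(K\cap\text{square})}\lesssim1+\frac{\delta^2}{\gamma r}.$$
Taking $r=H$ gives $\Lambda\lesssim1+\delta^2/(\gamma H)$. The right side is bounded for $r\ge\delta^2$, while $1+\log r\lesssim\lambda$ for $r<\delta^2$. Hence $R\lesssim\lambda$.

Conversely, subadditivity gives $\operatorname{cap}(K\cap F)\lesssim\gamma H^2/\delta^2$, so $\Lambda\gtrsim\delta^2/(\gamma H)$. If $\delta\le L^2$, then $R\ge1+\log L\gtrsim\lambda$. Otherwise a segment of length $\delta$ has $c(\sigma)\lesssim\gamma\le\sqrt\delta$, and again $R\gtrsim\lambda$. Now apply Theorem 1. ∎

Three cases are worth recording.

- **All subfaces, or all subedges.** Here $\delta=L$ and $\kappa\simeq(1+\log(L/h))^2$. The estimate (1) is sharp.
- **All vertices and nothing else.** Here $\delta=L$ and $\gamma=h$, which gives the formula of the introduction. The estimate (1) holds precisely when $L^2\lesssim hH(1+\log(L/h))$. For $L=H$, the classical vertex coarse space has $\kappa\simeq(H/h)(1+\log(H/h))$, one logarithm below the standard upper bound.
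- **Subfaces at spacing $\delta\le\sqrt{LH}$.** Here $\kappa\simeq(1+\log(\delta/h))^2$. This is the order obtained by covering the faces entirely with subfaces of size $\delta$, although the constrained fraction of the area can be as small as order $L/H$.

The position of the constraints matters. If $K$ lies in the wire basket, then $K\cap F$ lies in four line segments and has capacity $\lesssim H/T$. Taking $\sigma=e$ in (3) gives
$$\kappa\gtrsim(1+\log(H/h))^2,$$
even when every wire basket node is primal.

### 5.2. Randomly chosen constraints

**Corollary 7.** *Let $\widehat N$ be the number of tiles. Select each subobject of one fixed type independently with probability $p\le1/2$, and select no others. Put $\delta=L\sqrt{p^{-1}\log\widehat N}$ and assume $\delta^2\le\gamma H$. With probability at least $1-C/\widehat N$, where $C$ is absolute, the preconditioner is defined and*
$$\kappa\simeq\big(1+\log(\delta/h)\big)^2 .$$

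*Proof.* We may assume that $\widehat N$ is large. Since $\gamma\le L$, we have $\delta\le H/\sqrt{\log\widehat N}$. Choose a multiple $\delta'$ of $L$ in $[2\delta,3\delta]$, so that $\delta'\le H$.

There are at most $3\widehat N$ cells of side $\delta'$. Each contains at least $(\delta'/L)^2$ candidates, so it is empty with probability at most $\widehat N^{-4}$. When no cell is empty, the proof of Corollary 6 gives $\Lambda<\infty$ and the upper bound.

For the lower bound, let $\varepsilon>0$ be a small absolute constant. If $\varepsilon\delta<L$, use $R\ge1+\log L$. Otherwise let $r$ be the largest multiple of $L$ not exceeding $\varepsilon\delta$. Then $r/L\le\sqrt{H/L}\le\widehat N^{1/6}$.

A longest straight line of edges has length at least $L\widehat N^{1/3}$. It contains $\gtrsim\widehat N^{1/6}$ segments of length $r$ such that squares on different segments are disjoint. For each segment, all four squares miss $K$ with probability at least
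$$\exp\big(-Cp\,r^2/L^2\big)\ge\widehat N^{-1/12},$$
provided $\varepsilon$ is small. These events are independent. So, except with probability $\exp(-c\widehat N^{1/12})$, some segment has $c(\sigma)=0$. Then $R\ge1+\log r\gtrsim1+\log\delta$. ∎

For $L=h$ this describes randomly chosen primal nodes. If $(h/H)\log\widehat N\le p\le1/2$, then with high probability
$$\kappa\simeq\big(1+\log(1/p)+\log\log\widehat N\big)^2 .$$

## 6. Conclusion

For the three-dimensional Poisson problem on uniform cubic partitions, we have determined the order of the BDDC-SO condition number for every admissible selection of subobjects. At a given subobject size, it depends only on capacities of the constrained set near the wire basket and on whole faces. Edge and face averages are not needed for the bound (1): vertices at spacing $L\le\sqrt{hH}$ suffice, whereas constraints on the wire basket alone cannot improve the classical order. Irregular subdomains, tiles of varying size and high-contrast coefficients are not covered by this analysis.
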